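# The Classes of Linked Nonlinear Integer Programs Solvable by a Single Small Linear Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded integer program with a separable convex objective and totally unimodular constraints can be solved by one linear program, but this fails when the terms of the objective depend on vectors. We determine what can be done with vector terms. We consider every class of programs assembled from a prescribed family of integrally convex functions with finite domains, using prescribed kinds of two-variable equations, arbitrary integer right-hand sides and arbitrary separable convex costs. For functions of 0-1 variables, integral convexity is no restriction. For each such class, either one explicit linear program, of size cubic in the size of the function tables, solves every member, or the class contains the perfect matching polytopes and requires linear programs of size exponential in the square root of the table size. For a finite family with rational tables, the alternative that holds can be determined in polynomial time.

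## 1. Introduction

We consider nonlinear integer programs of the form

$$
\begin{aligned}
\min\quad & \sum_{i=1}^{n} f_i(x^i)\\
\text{s.t.}\quad & x_p-\varepsilon_{pq}\,x_q=b_{pq}\quad (pq\in L),\qquad x=(x^1,\dots,x^n)\ \text{integer}.
\end{aligned}
\tag{1.1}
$$

The $x^i$ are disjoint vectors of variables, each $f_i$ equals $+\infty$ outside a finite set, $\varepsilon_{pq}=\pm1$, and $b_{pq}$ is integer. The equations are called *links*, and each scalar variable occurs in at most one of them. Other constraints, including those that make copies of a variable, are carried by the $f_i$. Network flow, network potential, matroid intersection, matching and stable set problems all have this form.

Meyer [13] showed that a bounded separable convex integer program with a totally unimodular matrix is equivalent to a single linear program, whose size is polynomial in the size of the matrix and of the tables of the cost functions. He also gave a four-variable example in which the construction fails for vector terms. Later work removed the need to tabulate the costs [9] and identified two classes of vector terms for which a convex relaxation is exact, the $L^\natural$-convex and the $M^\natural$-convex functions [15]. These results do not say which other classes exist. Nor do they say whether a different linear program might succeed where the natural one fails.

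We answer both questions for every class that is specified by listing the permitted functions and the permitted links, provided that the functions are integrally convex. This proviso says exactly that the natural relaxation works for one function alone, under all separable convex costs. The answer (Theorem 2.1) is that **non-bipartite matching is the only obstruction**. A class in which the matching polytopes cannot be built is solved by a $\lambda$-formulation with cycle inequalities. The other classes have no small formulation, by the theorem of Rothvoss [19].

The closest earlier classifications concern valued constraint satisfaction, where the power of the basic linear relaxation [12] and the limits of larger relaxations [20] are known. There a variable may occur in any number of terms. That freedom turns flow conservation into an NP-hard constraint, so flows and matroid intersection are not among the solvable cases. For problems in which each variable occurs twice, earlier work concerns the complexity of feasibility [8, 11] and of counting [4]. In the theory of indivisible goods, exactness of the natural relaxation has been characterized through edge directions [2, 6, 10], and our "moves" are a version of that idea. As far as we know, the size of arbitrary formulations of (1.1) has not been classified before, even for 0-1 variables.

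Section 2 states the theorem. Sections 3 to 5 prove that the linear program is exact, the main work being in section 5. Section 6 proves the lower bound.

## 2. An Equivalent Linear Program and Its Limits

A *block* is a function $f:\mathbb Z^P\to\mathbb R\cup\{+\infty\}$ whose domain $\operatorname{dom}f=\{z: f(z)<\infty\}$ is finite and non-empty. The elements of the finite set $P$ are its *ports*. For real $x$ let

$$
N(x)=\{z\in\mathbb Z^P: |z_p-x_p|<1 \text{ for all } p\},\qquad 
\bar f(x)=\min\{\mathbb E f(X): \mathbb EX=x\},
$$

where $X$ is a random vector in $\operatorname{dom}f$. The block is *integrally convex* [7] if, for every $x\in\operatorname{conv}\operatorname{dom}f$, the minimum is attained with $X\in N(x)$. Every block with domain in $\{0,1\}^P$ has this property. So does every separable convex function on the integer solutions of a bounded totally unimodular system with integer right-hand side.

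A *scheme* consists of

(A) a family, finite or infinite, of integrally convex blocks with disjoint sets of ports, and

(B) a set of *permitted* triples $(p,q,\varepsilon)$, symmetric in $p$ and $q$, where $p,q$ are ports (possibly equal) and $\varepsilon=\pm1$.

A *program* of the scheme is a problem (1.1) in which every link joins copies of a permitted pair of ports with the permitted sign, and every $f_i$ is a copy of a block plus a separable convex function. The separable function may impose bounds, provided the domain remains non-empty. The integers $b_{pq}$ are arbitrary, and variables may be left unlinked. If $f_i$ has port set $P_i$, the *table size* of the program is $T=\sum_i|P_i|\,|\operatorname{dom}f_i|$.

A *formulation* of the program is a system of linear constraints whose solution set has

$$
H=\operatorname{conv}\Big\{(x,t): x \text{ feasible for (1.1)},\ t\ge\sum_i f_i(x^i)\Big\}
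$$

as an affine image. Equivalently, it is a single linear program that gives the correct optimal value whatever linear function of $x$ is added to the objective.

**The linear program.** For each $i$ take weights $\lambda_{i,z}\ge0$ $(z\in\operatorname{dom}f_i)$ with sum 1. We regard them as the distribution of a random vector $X^i$, so that expectations are linear in $\lambda$. A *mark* is an affine function $a=\pm(x_p-m)$, where $m\in\mathbb Z+\frac12$ lies within the range of $x_p$. Take a further variable $\rho(a,a')=\rho(a',a)\ge0$ for each pair of marks, and consider

$$
\begin{aligned}
\min\quad &\sum_i \mathbb E f_i(X^i)\\
\text{s.t.}\quad & X_p \text{ and } \varepsilon_{pq}X_q+b_{pq} \text{ have the same distribution} &&(pq\in L),\\
&\rho(a,a')\le \mathbb E|a(X^i)-a'(X^i)| &&(a,a' \text{ marks of } x^i),\\
&\rho(a,a')=0 &&(\text{if } a=a' \text{ is a link}),\\
&\rho(a,a'')\le\rho(a,a')+\rho(a',a''),\qquad \rho(a,-a)\ge1 .
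\end{aligned}
\tag{2.1}
$$

This has $O(T^3)$ variables and constraints. It is a relaxation of (1.1), since a feasible $x$ gives point masses and $\rho(a,a')=|a(x)-a'(x)|$.

The variables $\rho$ encode an analog of the cycle inequalities of [3]. Suppose that the marks $a_j,a_j'$ belong to a common block for $j=1,\dots,k$, and that each of the equations $a_1'=a_2,\ \dots,\ a_{k-1}'=a_k,\ a_k'=-a_1$ is an identity or a link. Then (2.1) implies

$$
\sum_{j=1}^k \mathbb E|a_j-a_j'|\ge1. \tag{2.2}
$$

**The criterion.** A *unit box* is a box of integer points whose sides have length 0 or 1. A *cell* of $f$ is the set of minimizers of $f$ plus a linear function over a unit box that meets $\operatorname{dom}f$. A *move* is a vector $v-u$ such that $\{u,v\}$ is a two-point cell. Its entries are $0$ or $\pm1$.

The *graph* of a scheme has two nodes $p^-,p^+$ for every port, and the following signed arcs:

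- $p^-\to q^+$ with sign $g_pg_q$, whenever $p\ne q$ and $g$ is a move with $g_pg_q\neq0$;
- $p^+\to q^-$ with sign $\varepsilon$, whenever $(p,q,\varepsilon)$ is permitted.

The sign of a walk is the product of the signs of its arcs. Exchanging every $p^-$ with $p^+$ and reversing all arcs preserves the graph. Hence a strong component that contains both nodes of one port has the form $\{p^-,p^+:p\in K\}$. We call such a set $K$ a *core*. A core is *wild* if all three of the following hold:

(W1) its strong component contains a negative closed walk;

(W2) some three-point cell still has three distinct points when projected on the ports in $K$;

(W3) on some cell with at most three points, at least three ports of $K$ are non-constant.

**Theorem 2.1:** Let a scheme satisfy (A) and (B).

(i) If it has no wild core, then every program of the scheme has the same optimal value as (2.1), infeasibility counting as $+\infty$. Thus every program has a formulation of size $O(T^3)$.

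(ii) If it has a wild core, then for every even $\nu\ge4$ it has a program with $T=O(\nu^2)$ such that the perfect matching polytope of the complete graph on $\nu$ vertices is an affine image of a face of $H$. Every formulation of this program has $2^{\Omega(\nu)}$ inequalities.

The second sentence of (i) follows from the first, because adding a linear objective gives another program of the scheme. It also follows that the extreme points of the set of optimal mean vectors $\mathbb EX$ are optimal integer solutions.

Whether two or three given points form a cell is a linear programming question about the smallest box containing them. Wildness can therefore be tested in polynomial time for a finite scheme with rational tables.

Note that the theorem covers more than the familiar examples.

**Example:** Take the single block that is zero on the set

$$
x_1,x_2\in\{0,1\},\qquad x_1\le x_3=x_4\le 2-x_2,
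$$

and permit links of both signs between a port in $\{1,2\}$ and a port in $\{3,4\}$. Copies can be wired along any directed graph with in- and out-degrees two. There are negative closed walks, and there are three-point cells on which three ports vary. However, no move changes both $x_1$ and $x_2$. Hence no arc enters the set $\{1^+,2^+,3^-,4^-\}$ from outside, there is no core, and (2.1) is exact.

## 3. Cells and Minors

A *minor* of $f$ is a block obtained by adding a separable convex function, possibly with bounds, and then minimizing over some of the variables. We use the following known facts [14, 15, 16]:

- minors of an integrally convex block are integrally convex;
- the set of minimizers of such a block is integrally convex, that is, its indicator function is;
- in one variable, integral convexity is convexity on an integer interval.

A separable function is affine on a unit box, so adding one creates no new cells. The vertex set of a face of the convex hull of a cell is again a cell, as one sees by perturbing the linear function. All blocks below are integrally convex.

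**Lemma 3.1:** If $S$ is a cell of a minor of $f$ and $|S|\le3$, then some cell of $f$ projects bijectively onto $S$.

**Proof:** For a suitable separable convex $h$, the set $U$ of minimizers of $f+h$ projects onto $S$. Choose $x\in\operatorname{conv}U$ above the barycenter $s$ of $S$. Then $U'=U\cap N(x)$ is a cell of $f$, and $x\in\operatorname{conv}U'$.

Take a vertex of the polytope of points of $\operatorname{conv}U'$ above $s$, and let $F$ be the smallest face of $\operatorname{conv}U'$ containing it. The projection is injective on $F$, since otherwise that vertex could be displaced both ways while staying above $s$. The vertices of $F$ project into $S$. They cover $S$, because $S$ is affinely independent and $s$ lies in the image of $F$. □

**Lemma 3.2:** Suppose the ports of $f$ are partitioned so that every move has its support in one part. Then $f$ is a sum of functions of the separate parts.

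**Proof:** It suffices to treat two parts $P_1,P_2$. The conjugate $f^*(c)=\max_z(c\cdot z-f(z))$ is piecewise linear. At a generic point of a crease, the maximizers lie on a line normal to the crease. They form an integrally convex set, so this line is parallel to a move.

As $c$ travels along a generic line on which $c_{P_1}$ is constant, the gradient of $f^*$ therefore jumps only by vectors supported in $P_2$. So the $P_1$ part of the gradient depends only on $c_{P_1}$, and $f^*$ is a function of $c_{P_1}$ plus a function of $c_{P_2}$. Its conjugate $\bar f$ splits in the same way, and $\bar f=f$ at integer points. □

Let $Q$ be a unit cube with center $m$. A *hinge* of $Q$ is a function $W(Y)$ with

$$
Y=(z_q-m_q)\pm(z_p-m_p),\qquad W(Y)=w^+\max(Y,0)+w^-\max(-Y,0),
$$

where the *weights* $w^\pm$ lie in $[0,\infty]$ and $\infty\cdot0=0$.

**Lemma 3.3:** Let $\hat f$ be an affine function plus a sum of hinges $W_e(Y_e)$ of $Q$, and suppose all the $Y_e$ vanish at some point of $Q$. If $f=\hat f$ on $Q$, then $f\ge\hat f$ everywhere.

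**Proof:** The $Y_e$ also vanish at the opposite point of $Q$, so $\bar f(m)\le\hat f(m)<\infty$. Integral convexity of $f$ and convexity of $\hat f$ give $\bar f\ge\hat f$ on $\operatorname{conv}Q$. For $z\in\operatorname{dom}f$ and small $\theta>0$, it follows that

$$
\theta f(z)+(1-\theta)\hat f(m)\ \ge\ \bar f(m+\theta(z-m))\ \ge\ \hat f(m+\theta(z-m))=\theta\hat f(z)+(1-\theta)\hat f(m).\qquad\square
$$

## 4. Three Special Cases

This section treats one case for each of the conditions (W1)–(W3) that may fail. A program has a graph of its own, formed from the moves of its $f_i$ and its actual links.

Throughout the section, $X^i\in\operatorname{dom}f_i$ are random vectors whose means $x^i$ satisfy the links. We say that they *can be rounded* if (1.1) has a feasible solution of cost at most $\sum_i\mathbb Ef_i(X^i)$.

The first lemma is a sign argument in the spirit of Commoner's test for total unimodularity [5].

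**Lemma 4.1:** If the graph of the program has no negative closed walk, then the $X^i$ can be rounded.

**Proof:** A subgradient of $\bar f_i$ at $x^i$ gives a cell $S_i\subseteq N(x^i)$ such that $x^i\in\operatorname{conv}S_i$ and $\bar f_i$ is affine on $\operatorname{conv}S_i$. It suffices to show that $\prod_i\operatorname{conv}S_i$ keeps integer vertices as the links are imposed one at a time.

Suppose the polytope $R$ obtained so far has integer vertices, but the next link $x_p-\varepsilon x_q=b$ creates a new vertex inside an edge $[u,v]$. The error in this link takes only the values $0,\pm1$ on $N(x)$. Hence $g=v-u$ satisfies $g_pg_q=-\varepsilon$.

In each $\operatorname{conv}S_i$, walk along edges from $u^i$ to $v^i$, always staying in the smallest face that contains the current vertex and $v^i$. Each coordinate changes at most once. This writes $g$ as a sum of moves with disjoint supports. All of them are parallel to the smallest face of the product that contains $(u+v)/2$.

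Call two of these moves adjacent if a link already imposed joins their supports. The sum of the moves in a connected component satisfies the homogeneous form of the imposed links. The midpoint $(u+v)/2$ can therefore be displaced both ways along this sum without leaving $R$. Since $[u,v]$ is an edge, there is only one component.

A shortest chain from the move containing $p$ to the move containing $q$ now gives a walk from $p^-$ to $q^+$. Its sign telescopes to $g_pg_q=-\varepsilon$. The new link closes it to a negative walk, a contradiction. □

The other two cases are:

(R) no $f_i$ has a three-point cell;

(P) no $f_i$ has a cell with at most three points on which three variables are non-constant.

**Lemma 4.2:** Let $f$ satisfy (R) or (P), and let $Q$ be a unit cube such that no variable is constant on $Q\cap\operatorname{dom}f$. Then $f$ agrees on $Q$ with a function $\hat f$ as in Lemma 3.3. In case (R) all weights are infinite. In case (P) the hinges involve disjoint pairs of variables.

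**Proof:** Restrict $f$ to $Q$, which we may take to be $\{0,1\}^P$, and fix a port $p$. For $c\in\mathbb R^{P\setminus p}$ outside finitely many hyperplanes, $f(z)-c\cdot z$ has a unique minimizer $u(c)$ with $z_p=0$ and a unique minimizer $v(c)$ with $z_p=1$. The vectors $g(c)=v(c)-u(c)$ are exactly the moves with $g_p=1$.

When $c$ crosses just one of the hyperplanes, each of $u$ and $v$ either stays fixed or changes by the same $0,\pm1$ vector $d$ normal to the hyperplane. Thus $g$ changes only if exactly one of them does. In that event there is a three-point cell on which $p$ and all ports in the support of $d$ vary.

In case (R), $g(c)$ is therefore constant. Two moves are then equal up to sign or have disjoint supports. By Lemma 3.2, $f$ is a sum of functions on disjoint sets of variables, each with only one move up to sign. The domain of each summand is a pair of opposite points, which is described by equations $Y_e=0$.

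In case (P), $d$ has a single non-zero entry, so $g_q(c)$ depends only on $c_q$. Suppose $g_q$ and $g_r$ were each non-zero for some $c$, with $p,q,r$ distinct. Then they would be non-zero simultaneously, contrary to (P). So $p$ shares moves with at most one other port, and by Lemma 3.2 the function $f$ is a sum of functions on disjoint sets of one or two variables. A summand in two variables has as its domain a square, three corners or a diagonal. In each case it is an affine function plus one hinge. □

**Lemma 4.3:** If (R) or (P) holds and the $X^i$ satisfy (2.2), then they can be rounded.

**Proof:** Disregard variables that are constant on their $\operatorname{dom}f_i$. Displace $x^i$ slightly within $\operatorname{conv}\operatorname{dom}f_i$ to a point $\tilde x^i$ with no integer coordinate. The cube $Q_i=N(\tilde x^i)$ contains $N(x^i)$ and satisfies the hypothesis of Lemma 4.2. We obtain functions $\hat f_i\le f_i$, with equality on $Q_i$.

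It suffices to find a random $Z\in N(x)$ that satisfies the links, has mean $x$, and has

$$
\mathbb E|Y_e(Z)|\le\mathbb E|Y_e(X)|\quad\text{for every hinge } e. \tag{4.1}
$$

Indeed, since the means agree, (4.1) then holds for the positive and negative parts of $Y_e$ separately. This gives $\mathbb Ef_i(Z^i)=\mathbb E\hat f_i(Z^i)\le\mathbb E\hat f_i(X^i)\le\mathbb Ef_i(X^i)$.

If one variable of $e$ is integer at $x$, then $Y_e$ does not change sign on $N(x)$, and (4.1) is automatic. For the fractional variables put $\xi_p=z_p-m_p$, and identify linked variables up to sign. The remaining hinges are the edges of a signed graph on these variables, whose components we round independently.

In a component without a negative cycle, signs can be changed so that every $Y_e$ is a difference $\xi_q-\xi_p$. Rounding all its variables at a common uniform threshold gives $\mathbb E|Y_e(Z)|=|Y_e(x)|$, which implies (4.1).

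In case (R), every $\mathbb E|Y_e(X)|$ is zero, so (2.2) excludes negative cycles. In case (P), degrees are at most two, so it remains to treat a component that is itself a negative cycle (compare [18]). Consider the polyhedron

$$
|\xi_p|\le\tfrac12,\qquad \alpha,\beta\ge0,\qquad \alpha_e-\beta_e=Y_e(\xi),\qquad \sum_e(\alpha_e+\beta_e)\ge1 .
$$

We claim that every vertex has all $\xi_p=\pm\frac12$.

At a vertex where the last inequality is slack, we have $\min(\alpha_e,\beta_e)=0$ for each $e$. So the edges with $Y_e=0$ do not cover the cycle, and they divide its nodes into paths. A path on which $|\xi_p|<\frac12$ could be displaced both ways, so there is none.

Where the last inequality is tight, we use the fact that $\xi\mapsto(Y_e(\xi))_e$ is a bijection on a negative cycle. Each unit vector $(\alpha,\beta)$ corresponds to a point with all $\xi_p=\pm\frac12$, and the face is the simplex spanned by these points. This proves the claim.

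By (2.2), the polyhedron contains the point formed by the means of $\xi$, $\max(Y_e,0)$ and $\max(-Y_e,0)$ under $X$. Writing it as a convex combination of vertices plus a recession direction gives the required $Z$. □

## 5. The General Case

We now prove Theorem 2.1(i). Fix a program and a feasible solution of (2.1) of value $v$. We must find a feasible integer solution of cost at most $v$. We work in the graph of the program. It has no wild core, since such a core would map into a wild core of the scheme.

The variables outside the cores may lie on many overlapping negative cycles, as in the example of section 2. The plan is to choose prices under which only disjoint cycles remain active, and then to show that these cycles separate exactly from the rest of the problem.

As in the algorithm of [1] for 2-satisfiability, give the strong components distinct numbers $r$ that do not decrease along arcs. Put $\tau(p)=r(p^-)-r(p^+)$. Call $p$ a *leader* if $\tau(p)>0$ and a *follower* if $\tau(p)<0$. The variables with $\tau(p)=0$ are those in cores.

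Within each $f_i$, divide the non-followers into *groups*. Each leader is a group by itself, and the variables of any one core form a group. A function is *additive* if it is a sum of functions of single groups.

**Lemma 5.1:** A follower can be linked only to a leader, and two linked core variables lie in the same core. Every minor of $f_i$ in which no follower remains is additive.

**Proof:** Adding the inequalities for the two arcs of a link gives $\tau(p)+\tau(q)\ge0$. Similarly, $\tau(p)+\tau(q)\le0$ if a move changes both $p$ and $q$. In either situation, if $\tau(p)=\tau(q)=0$, then all four nodes lie in one component. This proves the first sentence, and shows that no move changes two groups. Now apply Lemmas 3.1 and 3.2. □

Call a link between a follower $q$ and a leader $p$ a *feed*. By reflecting and translating followers, we may assume that every feed reads $x_q=x_p$. Let $J$ be a finite integer interval containing the ranges of all variables.

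Give each follower a convex *price* $y_q:J\to\mathbb R$, and minimize $f_i+\sum_qy_q(x_q)$ over the followers of $f_i$. By Lemma 5.1 the result has the form

$$
V_i=\kappa_i+\sum_{p\ \text{leader}}M_p(x_p)+\sum_{K\ \text{core}}C_{iK}(x^i_K). \tag{5.1}
$$

Here the $M_p$ and $C_{iK}$ are minors of $f_i$, normalized to have minimum zero. Their domains do not depend on $y$, and their finite values depend continuously on $y$.

Fix $\Lambda>v+1-\sum_i\min f_i$, and put

$$
M_p^\Lambda(t)=\min_s\big(M_p(s)+\Lambda|s-t|\big).
$$

This is a convex function from $J$ to $[0,\Lambda|J|]$. The minimum is attained at $s=\pi_p(t)$, the point nearest to $t$ in the interval on which $M^\Lambda_p=M_p$.

Set $y_q=0$ for unlinked followers. By Brouwer's theorem, applied to tuples of convex functions $J\to[0,\Lambda|J|]$, there are prices with $y_q=M_p^\Lambda$ on every feed. (These are fixed point equations of the kind used in min-sum message passing [21].) Given $\delta>0$, perturb these prices so that all of them are strictly convex and

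$$
|y_q-M^\Lambda_p|\le\delta \ \text{ on each feed},\qquad |y_q|\le\delta\ \text{ for each unlinked follower}. \tag{5.2}
$$

Choose the perturbation generically, so that two points of $\operatorname{dom}f_i$ that differ in a follower have different values of $f_i+\sum y_q$. Then, whatever other variables are fixed, any set of followers has unique optimal values. We call these their *responses*. Responses are unaffected by small changes of $y$.

We will use the following observation twice.

(5.3) Let $\psi$ be an integer-valued function on a product of groups, such that each indicator $[\psi=t]$ is additive. Suppose that changing one group from $u$ to $u'$ changes $\psi$ from $t$ to $t'\neq t$ for one setting of the other groups. Then it does so for every setting, and $\psi$ depends on that group alone.

Indeed, the change in each indicator does not depend on the other groups, which gives the first assertion. In particular the other groups have no effect when this group equals $u$. By additivity, they never have any effect.

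**Lemma 5.2:** The response of each follower $q$ to the non-followers depends on at most one group. If that group is a leader $p$, the response $\varphi_q$ satisfies $|\varphi_q(t+1)-\varphi_q(t)|\le1$.

**Proof:** The function $V_i$ is additive for all prices near $y$, so its derivative with respect to $y_q(t)$ is additive. This derivative is the indicator that the response of $q$ is $t$. Now apply (5.3).

For the last assertion, fix the other groups, restrict $x_p$ to $\{t,t+1\}$, and add a multiple of $x_p$ that makes both values optimal. The minimizers form an integrally convex set of two points, which must lie in a unit box. □

When the response of $q$ depends on the leader $p$, we say that $q$ *follows* $p$. Draw an arrow from the feed $e'=(q',p')$ to the feed $e=(q,p)$ if $q$ follows $p'$. Each feed has at most one predecessor, so the cycles of arrows are disjoint.

To each arrow attach the map $\pi_p\circ\varphi_q$ from $\operatorname{dom}M_{p'}$ to $\operatorname{dom}M_p$. The composition $\Phi$ of these maps around a cycle sends an integer interval into itself and does not increase distances. Call the cycle *twisted* if $\Phi$ has no fixed point.

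The difference $\Phi(t)-t$ is non-negative at the left end of the interval, non-positive at the right end, and falls by at most 2 at each step. On a twisted cycle, $\Phi$ therefore exchanges two consecutive integers.

Carry this pair around the cycle. A map $\pi_p$ that keeps two consecutive integers distinct fixes both. So each feed $e=(q,p)$ of the cycle receives a single pair $I_e$ of consecutive integers, serving for both $x_q$ and $x_p$, and $M^\Lambda_p=M_p$ on $I_e$. Let $m_e$ be the midpoint of $I_e$. If $e'=(q',p')$ precedes $e$, then

$$
\varphi_q(t)-m_e=\sigma_e(t-m_{e'})\qquad(t\in I_{e'}),
$$

where the signs $\sigma_e$ have product $-1$ around the cycle. Put $Y_e=(x_q-m_e)-\sigma_e(x_{p'}-m_{e'})$. By (2.2), every twisted cycle $D$ satisfies

$$
\sum_{e\in D}\mathbb E|Y_e|\ge1. \tag{5.4}
$$

Several twisted cycles may pass through one block, possibly more than once. The next lemma shows that they interact neither with each other nor with the remaining groups.

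Fix $i$, and let $(p_j,q_j)$, $j=1,\dots,k$, be the pairs in $f_i$ such that $q_j$ follows $p_j$ along a twisted cycle. These pairs are disjoint. Write $s_j,t_j$ for their values, $Y_j$ for the corresponding forms, and $z$ for the other non-followers. Let $Q$ be the cube of vectors $(s,t)$ given by the pairs $I_e$. Let $G(s,t,z)$ be the minimum of $f_i+\sum_qy_q$ over the remaining followers.

**Lemma 5.3:** There are hinges $W_j(Y_j)$, independent of $z$, such that

$$
G(s,t,z)=V_i(s,z)+\sum_{j=1}^kW_j(Y_j)\qquad\text{for }(s,t)\in Q. \tag{5.5}
$$

Moreover, let $(s,t)$ be fixed at a point of $Q$ where the hinges are finite. Then a remaining follower whose response depended on a group of $z$ keeps the same response, and the responses of the others are independent of $z$.

**Proof:** Relabel each pair of values as $\{0,1\}$, so that the response of $q_j$ is $t_j=s_j$. We may restrict $z$ to its domain in (5.1), since otherwise both sides of (5.5) are infinite. Then $G-V_i$ is zero for $t=s$ and positive otherwise. For fixed $t$, the function $G$ is additive by Lemma 5.1. Hence

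$$
G(s,t,z)-V_i(s,z)=\sum_{j:\,s_j\ne t_j}w_j(t),
$$

where $w_j(t)\in(0,\infty]$ does not depend on $z$. To prove (5.5), we must show that $w_j(t)$ depends only on $t_j$.

Fix $j$ and $\gamma\in\{0,1\}$. For $s$ with $s_j\neq\gamma$ let

$$
\omega(s)=\min_{t:\,t_j=\gamma}\ \sum_{l:\,s_l\neq t_l}w_l(t).
$$

Subtract a reward $\theta>0$ from $G$ whenever $t_j=\gamma$, and minimize over $t\in\{0,1\}^k$. The result is $V_i-\theta$ if $s_j=\gamma$, and $V_i+\min(0,\omega(s)-\theta)$ otherwise. By Lemma 5.1 it is additive for every $\theta$. Therefore $\omega(s)$ is a constant $\omega$.

Given $t$ with $t_j=\gamma$, let $s$ differ from $t$ only in position $j$. This choice shows that $w_j(t)\ge\omega$ for every such $t$. If $\omega$ is finite, let $t'$ attain the minimum for this $s$. Were $t'\ne t$, the sum would contain $w_j(t')\ge\omega$ and a further positive term, which is impossible. So $w_j(t)=\omega$ in all cases, and (5.5) follows.

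The same argument applies at all prices near $y$. Thus, for $(s,t)\in Q$, the function $G$ remains additive when each pair $(s_j,t_j)$ is counted as a group. Differentiate with respect to the prices and apply (5.3). Any dependence of a response on a group of $z$ is then the same for all $(s,t)$. At $t=s$ the responses are the original ones, which proves the second assertion. □

Let $R$ be the sum of all the $C_{iK}$ and of those $M_p$ for which $p$ is not on a feed.

**Lemma 5.4:** The variables of $R$ have integer values $x^*$ that satisfy all links other than the feeds and have $R(x^*)\le\mathbb ER$.

**Proof:** An unlinked leader, or a pair of linked leaders, gives a problem in one variable, whose minimum is at most its expectation. If a leader $p$ is linked to a core variable, transfer $M_p$ to that variable as a separable convex term. This preserves $\mathbb ER$, by the first constraint of (2.1).

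By Lemma 5.1, what remains is a separate program for each core $K$, and its blocks are minors of the $f_i$. One of (W1), (W2), (W3) fails for $K$. By Lemma 3.1, the program for $K$ then has no negative closed walk, or satisfies (R), or satisfies (P), respectively. Apply Lemma 4.1 or Lemma 4.3. □

**Proof of Theorem 2.1(i):** We first bound $v$ from below. Constants in $O(\delta)$ depend only on the program.

For each feed $e=(q,p)$ of a twisted cycle, let $y_q^0$ and $M_p^0$ be the affine functions that agree with $y_q$ and $M_p$ on $I_e$. For all other followers and leaders, let $y_q^0=y_q$ and $M^0_p=M_p$. By (5.2), every feed satisfies $y_q^0\le M_p^0+O(\delta)$ on $J$.

Form the function $G$ with $y^0$ in place of $y$. This does not change it on $Q$, and for fixed $z$ it is integrally convex in $(s,t)$. Lemmas 5.3 and 3.3 therefore give, throughout $\operatorname{dom}f_i$,

$$
f_i+\sum_qy^0_q(x_q)\ \ge\ \kappa_i+\sum_pM^0_p(x_p)+\sum_KC_{iK}+\sum_jW_j(Y_j).
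$$

Take expectations and sum over $i$. The two variables of a feed have the same distribution, so $\mathbb Ey_q^0(X_q)\le\mathbb EM^0_p(X_p)+O(\delta)$. Let $w_D$ be the least weight among the hinges of a twisted cycle $D$. Using (5.4) and Lemma 5.4, we obtain

$$
v\ \ge\ \sum_i\kappa_i+R(x^*)+\sum_Dw_D-O(\delta). \tag{5.6}
$$

In particular, every $w_D$ is finite.

We now construct an integer point in three steps.

1. Give the variables of $R$ the values $x^*$.
2. On each twisted cycle $D$, choose values $x_q=x_p\in I_e$ for its feeds so that all $Y_e$ vanish except the one carrying the weight $w_D$, and that one has the sign corresponding to $w_D$. This is possible because $\prod\sigma_e=-1$.
3. Give every remaining follower its response, and set $x_p=\pi_p(x_q)$ on every remaining feed.

The requirements of step 3 are consistent. By Lemma 5.3, each remaining follower either is determined by steps 1 and 2, or equals $\varphi_q(x_{p'})$ for the leader $p'$ of a remaining feed. Every remaining cycle of arrows has a fixed point. Choose one on each such cycle, and determine the other values by following the arrows.

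For this point, (5.1) and (5.5) give

$$
\sum_if_i(x^i)+\sum_qy_q(x_q)=\sum_i\kappa_i+R(x^*)+\sum_Dw_D+\sum_{\text{feeds}}M_p(x_p).
$$

On every feed, $M_p(x_p)+\Lambda|x_p-x_q|=M_p^\Lambda(x_q)\le y_q(x_q)+\delta$. Together with (5.6), this yields

$$
\sum_if_i(x^i)+\Lambda\sum_{\text{feeds}}|x_p-x_q|\le v+O(\delta).
$$

For small $\delta$, the choice of $\Lambda$ forces all feeds to hold. Thus (1.1) is feasible and has optimal value at most $v+O(\delta)$. Let $\delta\to0$. □

## 6. The Wild Case

**Proof of Theorem 2.1(ii):** Let $K$ be a wild core. To *confine* a copy of a block to a cell $S$, add bounds and an affine function so that its minimum is zero and is attained exactly on $S$. All copies below are confined, so the solutions of cost zero span a face of $H$. A port that varies on $S$ takes two consecutive values, and we read it as a bit.

By (W1), for any $p,q\in K$ there are walks of both signs from $p^+$ to $q^-$. For each arc of such a walk that comes from a move, take a new copy confined to the corresponding two-point cell. For each other arc, impose a link whose right-hand side matches the two midpoints. At cost zero, the resulting *wire* makes the bits at its ends equal or complementary, as we prefer, and imposes nothing else. Only finitely many ports will be needed as ends, so the wires have bounded length.

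We next obtain three unlinked bits constrained by $\beta_1+\beta_2+\beta_3=1$. On a three-point cell, each non-constant port distinguishes one point from the other two. If three ports of $K$ distinguish three different points of the cell in (W3), we use that cell.

Otherwise the cell in (W3) contains a two-point cell on which three ports of $K$ vary. This supplies three copies of one bit. The cell in (W2) has two ports of $K$ that distinguish different points, and so supplies the constraint $\beta+\beta'\le1$. Take three bits with three copies each, and wire this constraint between each two of them. One copy of each bit remains free, and the constraint on them is $\beta_1+\beta_2+\beta_3\le1$. Equality is obtained by passing to a face.

Joining $\nu-3$ of these devices in a chain by complementing wires leaves $\nu-1$ free bits, subject exactly to the condition that their sum is 1. Take one chain for each vertex of the complete graph, and one equating wire for each edge. This uses $O(\nu^2)$ copies of finitely many blocks. On the resulting face of $H$, the edge bits range over the perfect matching polytope.

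Passing to a face or to an affine image adds no inequalities. Rothvoss [19] proved that every linear formulation of the perfect matching polytope of the complete graph on $\nu$ vertices has $2^{\Omega(\nu)}$ inequalities. □

The same construction transfers to wild schemes the exponential lower bound for semidefinite formulations of matching given in the preprint [17].

We can now strengthen the negative example of [13], which concerns one relaxation of one program.

**Corollary 6.1:** Let $f$ be any integrally convex block that is not separable. Consider bounded integer programs with a totally unimodular constraint matrix, whose objective is a sum of copies of $f$ on disjoint vectors plus a linear function. Some of these programs have $O(\nu^2)$ variables and require formulations of size $2^{\Omega(\nu)}$.

**Proof:** By Lemma 3.2, some move of $f$ changes two ports. Add two blocks on 0-1 variables that express $x_1=x_2=x_3$ and $x_1+x_2+x_3=1$. Permit links of sign $+1$ between their ports and the two ports of $f$. All these ports form a wild core. Eliminating the links by substitution leaves a constraint matrix that is a direct sum of totally unimodular matrices. □

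Finally, the cores that are not wild have a simple description. If (W2) or (W3) fails, Lemmas 3.1 and 4.2 describe their minors on each unit cube. The remaining possibility is the following.

**Proposition 6.2:** If (W1) fails for a core $K$, then after some variables are replaced by their negatives, one of the following holds.

(L) All links within $K$ have sign $+1$, and in every move the non-zero entries in $K$ are equal.

(M) All links within $K$ have sign $-1$, and every move has at most one entry $+1$ and at most one entry $-1$ in $K$.

**Proof:** Since the component is strongly connected and all its closed walks are positive, its nodes have signs $\chi$ such that the sign of each arc is the product of the signs of its ends. Comparing each arc with its mirror image shows that $\eta=\chi(p^-)\chi(p^+)$ is the same for all $p\in K$. Replace $x_p$ by $\chi(p^-)x_p$. Every arc of the component then has sign $\eta$. This gives (L) if $\eta=1$ and (M) if $\eta=-1$. □

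These are the patterns of moves of $L^\natural$-convex and of $M^\natural$-convex functions [15], of which network potential and network flow problems are the standard examples.

## 7. Conclusions

For classes of programs (1.1) specified by integrally convex blocks and permitted links, formulations of size polynomial in the function tables exist exactly when there is no wild core. The linear program (2.1) then always serves. In such a class, each core behaves like a potential problem, like a flow problem, like a system of equations between variables, or locally like a collection of paths and cycles. The variables outside the cores cause no further difficulty. Every other class contains the perfect matching polytopes.

The theorem concerns the size of formulations and not running time, as matching itself shows. It does not cover blocks that fail to be integrally convex, or classes defined by a global restriction on the wiring, such as planarity.
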